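# A two-thirds law for robust truss topology optimization under uncertainty in locations of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much stiffness must be given up to make an optimal truss tolerant of misplaced nodes. We consider finitely many point loads and pin supports in $\mathbb R^d$, $d\ge2$, and let the layout be chosen freely in the whole space. The worst-case compliance is minimized at fixed volume, when every node may be misplaced by a small distance $r$. We prove that the optimal value exceeds Michell's nominal optimum by at least $cr$ and at most $Cr^{2/3}$. No regularity of the Michell solution is assumed. The exponent $2/3$ is attained whenever nearly optimal trusses must use a smoothly curved family of members in a region of simultaneous tension and compression, as they must for Michell's centrally loaded beam. In any design achieving this order, the material of the curved family concentrates in members with length of order $r^{1/3}$. The same bounds with exponent $2/3$ are proved for Parkes' joint-cost problem.

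**Keywords** Robust optimization · Geometric uncertainty · Topology optimization · Michell truss · Scaling law

## 1 Introduction

No truss is built exactly as drawn, and optimal trusses are particularly exposed to the difference. The optimal layouts of Michell (1904) typically contain curved families of infinitely many short members. Their finite approximations gain efficiency as the members are shortened. However, a fixed error in the position of a node turns a shorter member through a larger angle. It is therefore natural to ask how much of Michell's efficiency survives a given tolerance, and how fine a robust design should be.

Worst-case truss design was first made tractable for uncertain loads (Ben-Tal and Nemirovski 1997). For uncertain nodes, Guest and Igusa (2008) replaced small random errors by equivalent random forces, and Jalalpour et al. (2011) included global instability. Tyas et al. (2006) used nominal lateral forces to obtain bracing in layout optimization. Hashimoto and Kanno (2015) formulated the worst-case problem for bounded nodal errors and derived a safe semidefinite programming (SDP) approximation on a given ground structure. Their computations show two responses to uncertainty: thin braces appear when it is small, and nodes disappear as it grows. Their analysis does not quantify either effect.

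A separate literature simplifies Michell structures by prescription. Prager (1974) studied discretized layouts. Parkes (1975) charged for joints by adding a constant to the length of every member; see also Rozvany and Mróz (1975) and He and Gilbert (2015). For a given smooth layout, this charge is balanced against the error of replacing arcs by chords, and that elementary balance also underlies our exponent. The mathematical theory of Michell's problem includes its duality (Bouchitté et al. 2008) and its derivation as a limit of light elastic bodies (Olbermann 2017; Babadjian et al. 2023; Andreakis et al. 2026). These works do not involve errors in geometry.

This paper studies the exact worst-case problem with a free layout. Let $w(r)$ be the least worst-case compliance of a truss of unit volume whose nodes may each be misplaced by $r$. For every finite system of point loads, with pin supports that exclude rigid motions, we prove
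$$cr\le w(r)-w(0)\le Cr^{2/3}$$
for small $r$. The order is $r$ if some finite truss is nominally optimal. It is $r^{2/3}$ under a curvature condition (Assumption 1), and the curved members then have length of order $r^{1/3}$. To our knowledge, no such scaling law was known for the robust problem, and no bound of order $2/3$ for arbitrary point loads was known even for the joint-cost problem.

The two bounds present different difficulties. The upper bound cannot start from a smooth layout, because none is available for a general load. The lower bound must cover every conceivable system of bracing.

Section 2 formulates the problem. Section 3 proves the upper bound. Section 4 proves the lower bound and the result on member lengths. Section 5 treats Michell's beam, and Section 6 concludes. Two technical lemmas are placed in the Appendix.

We use the following notation. For a pair of points $(x,x')$ we write $\Delta\phi=\phi(x')-\phi(x)$. The strain of a vector field is $e(u)=(\nabla u+\nabla u^\top)/2$. A *rigid motion* is a field $R(x)=R(0)+Wx$ with $W$ skew. The ball of radius $\lambda$ about $y$ is $B_\lambda(y)$. Positive constants $c,C$ may change from line to line. They depend on the loads and supports, and in Section 4 on the field and compact sets fixed there, but never on $r$ or on the truss. Throughout, $r$ is below a threshold with the same dependence.

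## 2 Fundamentals of compliance optimization with free layout

This section recalls Michell's problem and defines its robust counterpart.

### 2.1 Michell's problem and its dual

Fix a finite set $P\subset\mathbb R^d$ of *terminals*, a set $S\subset P$ of pin supports, and a nonzero load $f:P\setminus S\to\mathbb R^d$. We assume that $S$ lies in no affine subspace of dimension $d-2$. Then the only rigid motion vanishing on $S$ is zero.

A truss has finitely many nodes, including all terminals. Member $i$ joins two nodes and has length $l_i$, direction $\tau_i$ and area $a_i$. Members may cross without being joined. Displacements $u$ vanish on $S$, and $f\cdot u=\sum_x f(x)\cdot u(x)$. Member forces $q_i$, positive in tension, form an *equilibrium* if $\sum_iq_i\,\tau_i\cdot\Delta_iu=f\cdot u$ for all displacements. Michell's value is
$$M=\inf\sum_i|q_i|\,l_i,\tag{1}$$
taken over all trusses and equilibria.

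To an equilibrium we associate the measure $\mu$ with density $|q_i|$ along member $i$. Each point $y$ of that member carries the labels $\tau=\tau_i$ and $\sigma=\operatorname{sign}q_i$. The total mass is $|\mu|=\sum|q_i|l_i$. If $F:P\to\mathbb R^d$ denotes the load together with the reactions, then
$$F\cdot v=\int\sigma\,\tau\cdot\nabla v(y)\,\tau\,d\mu\qquad(v\in C^1(\mathbb R^d;\mathbb R^d)).\tag{2}$$
Testing with bump functions gives $|F|\le C|\mu|$.

The following duality is classical; see Michell (1904) and Bouchitté et al. (2008). We include a proof for our setting.

**Lemma 1** *We have $0<M<\infty$. There is a field $u^*:\mathbb R^d\to\mathbb R^d$ that vanishes on $S$ and satisfies*
$$f\cdot u^*=M,\qquad|\Delta u^*\cdot\Delta x|\le|\Delta x|^2\quad\text{for all pairs of points}.\tag{3}$$
*Any such field, called an* optimal field, *is continuous and satisfies $|u^*(x)|\le C(1+|x|^2)$. On every ball of radius $\lambda$ it differs from a rigid motion by at most $C\lambda$.*

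*Proof* A complete truss whose nodes affinely span $\mathbb R^d$ is infinitesimally rigid, so it carries every load at its nodes. Hence (1) defines a seminorm on finitely supported loads on $\mathbb R^d\setminus S$. It is positive at $f$ because $|F|\le C|\mu|$. The Hahn–Banach theorem gives a linear functional $u^*$, dominated by this seminorm, with value $M$ at $f$. Applying it to the end forces of a single member gives (3).

For the vertices $z_j$ of a fixed simplex, (3) gives $u^*(x)\cdot(x-z_j)=O(1+|x|^2)$. Subtracting these relations yields the growth bound. The approximation by rigid motions follows from Lemma 6 (Appendix) with $p=\mathrm{id}$. On a ball of radius $\sqrt\varepsilon$ in a bounded region, the approximating motion has $|W|\le C/\sqrt\varepsilon$. Points at distance $\varepsilon$ therefore have $|\Delta u^*|\le C\sqrt\varepsilon$. □

Inequality (3) is preserved by mollification. Thus $e(u^*)$ is a bounded function with operator norm at most one.

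### 2.2 Robust problem and bounds of order $r$

We normalize the Young modulus and the nominal volume $\sum a_il_i$ to one. Suppose that each node $x$ is actually located at $p(x)=x+\zeta(x)$. The compliance in linear elasticity is
$$\pi(\zeta)=\sup_u\{2f\cdot u-Q_\zeta(u)\},\qquad Q_\zeta(u)=\sum_ia_i\frac{(\Delta_iu\cdot\Delta_ip)^2}{|\Delta_ip|^3},$$
where a member with $\Delta_ip=0$ is omitted. Define
$$\pi_r=\sup\{\pi(\zeta):|\zeta(x)|\le r\text{ at every node}\},\qquad w(r)=\inf_{\text{trusses}}\pi_r .$$
Note that $\pi(\zeta)\ge(f\cdot u)^2/Q_\zeta(u)$ for each $u$. The choices $u=u^*$ and $a_i\propto|q_i|$ give the familiar identity $w(0)=M^2$.

*Remark 1* Hashimoto and Kanno (2015) bound the Euclidean norm of the vector of all errors. When the number of nodes is free, this forces most nodes of a large truss to be almost exact, so we use a tolerance for each node instead. Their SDP with $A=I$ in fact protects against such errors. Indeed, their $\|C_i^\top u\|$ equals $\sqrt2|\Delta_iu|$, so their inequality (43) covers all $\zeta$ with $|\zeta(x)|\le r/\sqrt2$. On any ground structure for $(P,S,f)$, the value of that SDP is therefore at least $w(r/\sqrt2)$, and our lower bounds apply to it.

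The next lemma converts bounds on force densities into member areas.

**Lemma 2** *Let finitely many members with $l_i>2r$ have weights $\gamma_i>0$ such that*
$$|f\cdot u|\le\sum_i\gamma_i\,|\Delta_iu\cdot\Delta_ip|\tag{4}$$
*for all displacements $u$ and all $|\zeta|\le r$. Put $N=\sum\gamma_i(l_i+2r)^2$. Then these members can be sized so that the volume is one and $\pi_r\le N^2$.*

*Proof* Take $a_i=\gamma_i(l_i+2r)/N$, which gives volume at most one. By the Cauchy–Schwarz inequality,
$$(f\cdot u)^2\le Q_\zeta(u)\sum_i\gamma_i^2|\Delta_ip|^3/a_i\le N^2Q_\zeta(u).$$
Hence $\pi_r\le N^2$. Scaling the areas up to unit volume does not increase $\pi_r$. □

**Proposition 1** *We have $w(r)\ge M^2+cr$. If the infimum in (1) is attained, then also $w(r)\le M^2+Cr$.*

*Proof* Let $\Pi$ be the projection onto a ball $B_\lambda(0)\supset P$. Put $\varepsilon=r/\lambda$ and $\zeta=\varepsilon\Pi$. Then $l_i\le|\Delta_ip|\le(1+\varepsilon)l_i$. The displacement $u=(1+\varepsilon)u^*(p/(1+\varepsilon))$ has $f\cdot u=(1+\varepsilon)M$ and $Q_\zeta(u)\le1+\varepsilon$. So $\pi_r\ge(1+\varepsilon)M^2$.

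Now let $q$ attain (1). Add the vertices of a simplex to its nodes and join all pairs, with $q_i=0$ on the new members. For small $r$, rigidity gives $\max|u|\le C\sum|\Delta_iu\cdot\Delta_ip|$. Thus (4) holds with $\gamma_i=|q_i|/l_i+Cr$, and $N\le M+Cr$. □

## 3 Upper bound for arbitrary point loads

This section constructs a robust truss from any nearly optimal equilibrium. Averaging the equilibrium over translations in a ball of radius $H$ does not increase its volume. It also turns each infinitesimal piece of a member into a bundle of chords with length of order $H$. These chords can be braced at relative cost $r/H$.

The radius must shrink near the terminals, which cannot be moved. Section 3.1 shows that there is little material near them. Section 3.2 shows that varying the radius costs only terms of second order.

### 3.1 Amount of material near a terminal

The proof below adapts the monotonicity argument for stationary varifolds (Allard 1972). The dual field is used to remove the difference in sign between tension and compression.

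**Lemma 3** *Suppose that an equilibrium satisfies $|\mu|\le M+\varepsilon$. Then*
$$\mu(B_\lambda(x))\le C\lambda\log^2(1/\lambda)\qquad(x\in P,\ \ \varepsilon\le\lambda\le\tfrac12),$$
*where $C$ is independent of $\varepsilon$ and of the equilibrium.*

*Proof* Translate $x$ to the origin and write $m(\lambda)=\mu(B_\lambda(0))$. Fix $\lambda_0\le1/2$ smaller than the distance between any two terminals. The claim is trivial for $\lambda\ge\lambda_0/2$. In what follows, $\varepsilon\le\lambda\le\lambda_0$.

Let $u_\lambda$ be the average of $u^*$ over balls of radius $\lambda$. It is of class $C^1$, and $|u_\lambda-u^*|\le C\lambda$ by Lemma 1. From (2),
$$\int\bigl(1-\sigma\,\tau\cdot e(u_{2\lambda})\tau\bigr)\,d\mu=|\mu|-F\cdot u_{2\lambda}\le C\lambda .$$
Put $E=e(u_\lambda)(0)$. For $|y|\le\lambda$ we have $B_\lambda(0)\subset B_{2\lambda}(y)$. Since $1-\sigma\tau\cdot e(u^*)\tau\ge0$ almost everywhere,
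$$|\sigma E\tau-\tau|^2\le2(1-\sigma\tau\cdot E\tau)\le2^{d+1}\bigl(1-\sigma\tau\cdot e(u_{2\lambda})(y)\tau\bigr).$$
Consequently,
$$\int_{B_\lambda(0)}|\sigma E\tau-\tau|\,d\mu\le C\sqrt{\lambda\,m(\lambda)}.\tag{5}$$

Let $\chi$ be smooth and nonincreasing, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. The field $v(y)=\chi(|y|/\lambda)Ey$ vanishes on $P$. Insert it in (2), and use (5) to replace $\sigma E\tau$ by $\tau$. Since $\chi'\le0$ and $(\tau\cdot y)^2\le|y|^2$, we obtain
$$\int\Bigl[\chi\Bigl(\frac{|y|}\lambda\Bigr)+\frac{|y|}\lambda\chi'\Bigl(\frac{|y|}\lambda\Bigr)\Bigr]d\mu\le C\sqrt{\lambda\,m(\lambda)}.$$
For $I(\lambda)=\lambda^{-1}\int\chi(|y|/\lambda)\,d\mu$, this reads $-\lambda I'(\lambda)\le C\sqrt{m(\lambda)/\lambda}$.

Let $\Theta$ be the supremum of $m(\lambda')/\lambda'$ over $\lambda\le\lambda'\le\lambda_0$. For $\lambda'\le\lambda_0/2$ we have $m(\lambda')/\lambda'\le2I(2\lambda')$. Integrating the differential inequality from $2\lambda'$ to $\lambda_0$ gives $\Theta\le C+C\log(1/\lambda)\sqrt\Theta$. The claim follows. □

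### 3.2 Averaging with a variable radius

Define
$$\Gamma(y)=1+\sum_{x\in P}\frac1{|y-x|^2+r},\qquad H=\Bigl(\frac r\Gamma\Bigr)^{1/3},\qquad\eta=\frac rH=r^{2/3}\Gamma^{1/3}.$$
From $|\nabla\Gamma|\le C\Gamma^{3/2}$ and $|\nabla^2\Gamma|\le C\Gamma^2$ we obtain
$$|\nabla H|^2+H|\nabla^2H|\le C\eta,\qquad\eta\le Cr^{1/3},\qquad cr^{2/3}\le H\le r^{2/3}\ \text{ on }P.\tag{6}$$
If $|\mu|\le M+r$, we apply Lemma 3 on dyadic annuli with radii at least $\sqrt r$. The sum of $\lambda^{1/3}\log^2(1/\lambda)$ over dyadic $\lambda\le1/2$ converges, and hence
$$\int\eta\,d\mu\le Cr^{2/3}.\tag{7}$$

We first work with a continuum of nodes. Let $u$ and $\zeta$ be locally bounded Borel fields on $\mathbb R^d$ with $|\zeta|\le2r$. Put
$$p=\mathrm{id}+\zeta,\qquad g(x,x')=\Delta u\cdot\Delta p .$$
The function $g$ is unchanged when $R\circ p$ is subtracted from $u$, for any rigid motion $R$. A measure $\gamma$ on pairs of points plays the role of the weights in Lemma 2, and we set
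$$\operatorname{cost}(\gamma)=\int(|x-x'|+4r)^2\,d\gamma .$$

**Braces.** Fix a regular simplex $z_0,\dots,z_d$ inscribed in the sphere $|z|=3$. Let $\nu_{y,\lambda}$ be the uniform probability measure on $B_\lambda(y)$, plus a unit mass at each terminal in that ball. Define
$$\beta_{y,\lambda}=\lambda^{-2}\Bigl(\sum_j\nu_{y,\lambda}\otimes\delta_{y+\lambda z_j}+\sum_{j<k}\delta_{(y+\lambda z_j,\,y+\lambda z_k)}\Bigr),\qquad D(y,\lambda)=\int|g|\,d\beta_{y,\lambda}.$$
Thus the ball is tied to a surrounding simplex. We use only radii with $r/\lambda$ small. Then all pairs have length at least $10r$, and $\operatorname{cost}(\beta_{y,\lambda})\le C$. Lemma 6 gives a rigid motion $R_{y,\lambda}$ with
$$\int|u-R_{y,\lambda}\circ p|\,d\nu_{y,\lambda}\le C\lambda D(y,\lambda).\tag{8}$$

**Averages.** Let $\rho$ be the probability density proportional to $\exp(-1/(1-|z|^2))$ on the unit ball. With $H=H(y)$, define
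$$\mathcal S\phi(y)=\int\rho(z)\bigl[\phi(y+Hz)+(z\cdot\phi(y+Hz))\nabla H(y)\bigr]dz,$$
$$\mathcal G\phi(y)=-\frac1H\int\phi(y+Hz)\otimes\nabla\rho(z)\,dz .$$
The operator $\mathcal S$ fixes rigid motions, and $\mathcal G$ returns the gradient of an affine field. In particular, $\mathcal Gp=I+O(\eta)$ is invertible. Put
$$A(y)=\mathcal Gu(y)\,(\mathcal Gp(y))^{-1},\qquad v(y)=\mathcal S[u-A(y)\zeta](y),\tag{9}$$
where $A(y)$ is held fixed in the integration. The field $v$ is smooth and depends linearly on $u$. If $u=R\circ p$, then $A=W$ and $v=R$. This exact treatment of rigid motions of the *perturbed* structure is the purpose of the term $A\zeta$.

**Lemma 4** *For each point $y$ and unit vector $\tau$ there is a measure $\gamma_{y,\tau}$, independent of $u$ and $\zeta$, such that*
$$|\tau\cdot\nabla v(y)\tau|\le\int|g|\,d\gamma_{y,\tau},\qquad\operatorname{cost}(\gamma_{y,\tau})\le1+C\eta(y).$$
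*Its pairs have length at least $10r$ and lie within distance $3H$ of $y$. Moreover, $|v(y)-R_{y,H}(y)|\le CH\,D(y,H)$.*

*Proof* Write $D=D(y,H)$. We subtract $R_{y,H}\circ p$ from $u$. This subtracts $R_{y,H}$ from $v$ and changes neither $g$ nor $\tau\cdot\nabla v\,\tau$. By (8), the field $U(z)=u(y+Hz)/H$ now satisfies $\int_{|z|<1}|U|\,dz\le CD$.

By (6), the integral kernels of $\mathcal S$ and $\mathcal G$ are $O(H^{-d})$ and $O(H^{-d-1})$, respectively. Differentiation in $y$ costs one further factor $H^{-1}$. Therefore, at $y$,
$$|\mathcal Su|\le CHD,\qquad|A|+H|\nabla A|\le CD .$$
The term containing $\zeta$ in (9) is thus $O(rD)$, and its gradient is $O(\eta D)$. This proves the last assertion.

Put $b=\tau\cdot\nabla H(y)$. If $u$ is smooth, direct differentiation gives
$$\tau\cdot\nabla(\mathcal Su)(y)\tau=\int\rho\,(\tau+bz)\cdot\nabla U(z)(\tau+bz)\,dz+H(\tau\cdot\nabla^2H\,\tau)\int\rho\,z\cdot U\,dz .$$
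By Lemma 7 (Appendix), the first integral equals $\int\Delta U\cdot\Delta z\,d\omega$. Here $\omega$ has bounded marginal densities and $\int|\Delta z|^2d\omega\le1+b^2$. In this form both sides are continuous in $U\in L^1$, so the identity holds for Borel $u$. The last term is $O(\eta D)$ by (6).

The marginal bounds give $\int|\Delta U|\,d\omega\le CD$. We may therefore discard pairs with $|\Delta z|<10\eta$ at an error $O(\eta D)$. At an error of the same order we may replace $\Delta z$ by $\Delta z+\Delta\zeta/H$, because $|\Delta\zeta|/H\le4\eta$. Hence
$$|\tau\cdot\nabla v(y)\tau|\le H^{-2}\int_{|\Delta z|\ge10\eta}|g(y+Hz,\,y+Hz')|\,d\omega+C\eta D .$$
Let $\gamma_{y,\tau}$ be the measure appearing in the first term, plus $C\eta\beta_{y,H}$. Its cost is at most
$$\int(|\Delta z|+4\eta)^2d\omega+C\eta\le1+b^2+C\eta ,$$
and $b^2\le C\eta$ by (6). □

The explicit construction is measurable in $(y,\tau)$.

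### 3.3 Construction of a finite robust truss

**Theorem 1** *For every $(P,S,f)$ as in Section 2.1 and all sufficiently small $r$,*
$$w(r)\le M^2+Cr^{2/3}.$$
*This bound is achieved by a finite truss whose members have length at least $8r$, and whose nodes are terminals or points of the lattice $(r/\sqrt d)\mathbb Z^d$.*

*Proof* Choose an equilibrium with $|\mu|\le M+r$. Let $u$, $\zeta$ and $v$ be as in Section 3.2, with $u=0$ on $S$. Then $f\cdot u=F\cdot v+F\cdot(u-v)$. By (2) and Lemma 4,
$$|F\cdot v|\le\int\Bigl(\int|g|\,d\gamma_{y,\tau}\Bigr)d\mu .\tag{10}$$

We next estimate $u-v$ at a terminal $x$. Put $\lambda_j=2^jH(x)$ for $0\le j\le J$, where $J$ is the first index with $\lambda_J>\operatorname{diam}P$. Thus $J\le C\log(1/r)$. Write $D_j=D(x,\lambda_j)$, and let $W_j$ be the skew matrix of $R_j=R_{x,\lambda_j}$. From (8) and Lemma 4,
$$|u(x)-v(x)|\le C\lambda_0D_0+2r|W_0| .$$

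For a rigid motion $R$, the mean of $|R\circ p|$ over a ball of radius $\lambda$ is at least $(c\lambda-2r)|W|$. Applying this to $R_j-R_{j+1}$ and using (8) gives
$$|W_j-W_{j+1}|\le C(D_j+D_{j+1}).$$
The largest ball contains $S$, where $u=0$. So (8) gives $\sum_{x'\in S}|R_J(p(x'))|\le CD_J$. By the assumption on $S$, this sum is at least $(c-Cr)|W_J|$. Altogether,
$$|u(x)-v(x)|\le CH(x)D_0+Cr\sum_{j=0}^JD_j .\tag{11}$$

Define
$$\gamma=\int\gamma_{y,\tau}\,d\mu+C\sum_{x\in P}\Bigl(H(x)\,\beta_{x,H(x)}+r\sum_{j}\beta_{x,2^jH(x)}\Bigr).$$
This measure is compactly supported and independent of $u$ and $\zeta$. Its pairs have length at least $10r$. By (10) and (11),
$$|f\cdot u|\le\int|g|\,d\gamma .\tag{12}$$
By (6), (7) and Lemma 4,
$$\operatorname{cost}(\gamma)\le M+r+Cr^{2/3}+Cr\log(1/r)\le M+Cr^{2/3}.$$

It remains to obtain a finite truss. Let $\Pi$ be a Borel nearest-point map onto the union of $P$ and the lattice. It fixes $P$ and moves points by at most $r$. Let $\gamma_i$ be the $\gamma$-measure of the pairs whose image under $\Pi$ is member $i$. Finitely many $\gamma_i$ are positive, and the corresponding members satisfy
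$$l_i\ge8r,\qquad\sum_i\gamma_i(l_i+2r)^2\le\operatorname{cost}(\gamma).$$

Given a displacement $\bar u$ and errors $|\bar\zeta|\le r$ on this truss, extend both by zero to the unused lattice points. Apply (12) with $u=\bar u\circ\Pi$ and $p=\Pi+\bar\zeta\circ\Pi$, noting that $|p-\mathrm{id}|\le2r$. The result is exactly (4), and Lemma 2 completes the proof. □

## 4 Lower bound and member lengths for curved layouts

This section shows that long members lose efficiency because they cannot follow curved lines. Short members lose it because the nodal errors can make those lines oscillate.

### 4.1 Curvature condition

Fix an optimal field $u^*$ and a sign $\sigma=\pm1$. We call $x\notin P$ a *$\sigma$-curved point* if the following conditions hold.

1. The field $u^*$ is smooth near $x$.
2. Both $+1$ and $-1$ are simple eigenvalues of $e(u^*)$ throughout a neighbourhood of $x$.
3. The line of principal strain $\sigma$ through $x$ has nonzero curvature at $x$.

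**Assumption 1** There are an optimal field $u^*$, compact sets $K_+$ and $K_-$ of $(+1)$-curved and $(-1)$-curved points, and a number $c_0>0$, such that every equilibrium with $|\mu|\le M+c_0$ satisfies
$$\mu(\sigma=1,\ y\in K_+)+\mu(\sigma=-1,\ y\in K_-)\ge c_0 .$$

*Remark 2* The assumption says that curved members cannot be avoided. It requires neither uniqueness of the optimum nor smoothness away from $K_\pm$. One of the two sets may be empty. Section 5 verifies the assumption for a classical example.

### 4.2 Volume of long and short members

Consider any truss of unit volume with $\pi_r<\infty$. Put
$$\alpha_i=a_il_i,\qquad\varepsilon_i=\frac{\tau_i\cdot\Delta_iu^*}{l_i},\qquad\vartheta_i=1-|\varepsilon_i|,\qquad\delta=1-\frac{M^2}{\pi_r}.$$
Whenever $u=u^*$ on $P$ and $|\zeta|\le r$, we have
$$Q_\zeta(u)\ge M^2/\pi_r=1-\delta .\tag{13}$$
In particular, $\sum\alpha_i\vartheta_i\le1-Q_0(u^*)\le\delta$.

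Let $K$ be a compact set of $\sigma$-curved points. For an interval $I$, let $V(I)$ be the volume inside $K$ of the members with $\sigma\varepsilon_i>0$ and $l_i\in I$.

**Lemma 5** *For $0<h\le1$,*
$$V((h,\infty))\le C\delta/h^2.\tag{14}$$
*If $h$, $\kappa$ and $\xi=r/h$ all belong to $(0,c]$, then*
$$V((0,h])\le C\,\frac{\delta+\kappa^2h^2+\xi^2}{\kappa\xi}.\tag{15}$$

*Proof* Changing the signs of $f$ and $u^*$ if necessary, we take $\sigma=1$. By a finite covering, it suffices to replace $K$ by a small ball $B_\ell(x_0)$ about a curved point. It also suffices to treat $h\le\ell$. Choose $\ell$ so that $\Omega=B_{4\ell}(x_0)$ contains no terminal and has the following properties.

Let $t$ and $n$ be smooth unit eigenvector fields of $e=e(u^*)$ for $+1$ and $-1$. For a unit vector $\tau$, write $\tau_\perp=\tau-(\tau\cdot t)t$. Simplicity of the eigenvalues gives, on $\Omega$,
$$1-\tau\cdot e\tau\ge c|\tau_\perp|^2,\qquad1+\tau\cdot e\tau\ge c|\tau-(\tau\cdot n)n|^2.\tag{16}$$
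The flow-box theorem provides a smooth function $\psi$ with $n\cdot\nabla\psi=0$ and $\nabla\psi(x_0)=t(x_0)/2$. We may assume $|\nabla\psi|\le1$ on $\Omega$.

Let $k=\partial_tt(x_0)\ne0$. For $\tau=\pm t(x_0)$ we have $\partial_\tau\tau_\perp(x_0)=-k$. By continuity, after decreasing $\ell$, every unit vector $\tau$ satisfies one of the following alternatives throughout $\Omega$:

- (I) $|\tau_\perp|\ge c$;
- (II) $|\tau\cdot\nabla\psi|\ge c$ and $|\partial_\tau(k\cdot\tau_\perp)|\ge c$.

*Long members.* In either case, the integral of $|\tau_\perp|^2$ along a segment in $\Omega$ of direction $\tau$ and length $L$ is at least $cL^3$. Let $L_i$ be the length of the part of member $i$ in $\Omega$. Using (16) on this part and (3) on the rest, we obtain
$$l_i(1-\varepsilon_i)\ge cL_i^3 .\tag{17}$$
If the member meets $B_\ell(x_0)$ and $l_i>h$, then $L_i\ge h$. If also $\varepsilon_i>0$, then (17) gives $a_iL_i\le C\alpha_i\vartheta_i/h^2$. Summation proves (14).

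*Short members.* Let $0\le\chi\le1$ be smooth, equal to one on $B_{2\ell}(x_0)$ and supported in $B_{3\ell}(x_0)$. For a phase $\theta$, uniformly distributed on $[0,2\pi)$, put
$$m=\chi\,n\cos(\psi/h+\theta),\qquad\zeta=rm,\qquad u=u^*-\kappa hm .$$
These fields are admissible in (13).

Consider one member, omit its index, and put $b=h\,\Delta m/l$. Then $\mathbb E\,b=0$ and $|b|\le C\min(1,h/l)$. If $b\neq0$, then $|\Delta u^*|\le Cl(1+l)$, by smoothness in $\Omega$ and Lemma 1. Hence $|b|\,|\Delta u^*|/l\le C$.

The contribution of this member to $Q_\zeta(u)$ is $\alpha Y^2Z$, where
$$Y=\varepsilon+\Bigl(\xi\,\frac{b\cdot\Delta u^*}l-\kappa\,\tau\cdot b\Bigr)-\kappa\xi|b|^2,\qquad Z=|\tau+\xi b|^{-3}=1-3\xi\,\tau\cdot b+O(\xi^2).$$
The terms linear in $b$ have mean zero. Expanding, and bounding products of small terms by their squares, we find
$$\mathbb E[Y^2Z]\le\varepsilon^2-2\kappa\xi\,\varepsilon\,\mathbb E|b|^2+C\kappa^2\,\mathbb E(\tau\cdot b)^2+C\xi^2 .\tag{18}$$

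We claim that
$$(\tau\cdot b)^2\le C(\vartheta+h^2)\ \text{ if }\varepsilon>0,\qquad|b|^2\le C(\vartheta+h^2)\ \text{ if }\varepsilon\le0 .\tag{19}$$
This is clear if $b=0$ or $l>\ell$. Otherwise the member lies in $\Omega$. With $\langle\cdot\rangle$ denoting the average along it,
$$b=-\bigl\langle\chi\,(\tau\cdot\nabla\psi)\sin(\psi/h+\theta)\,n\bigr\rangle+O(h).$$
If $\varepsilon>0$, then (16) gives $\vartheta\ge c\langle(\tau\cdot n)^2\rangle$. If $\varepsilon\le0$, it gives $\vartheta\ge c\langle(\tau\cdot\nabla\psi)^2\rangle$. Jensen's inequality proves (19).

Since $1-\varepsilon^2\ge\vartheta$, and $\kappa$ and $\xi$ are small, (18) and (19) yield
$$1-\mathbb E[Y^2Z]\ge\tfrac12\vartheta+2\kappa\xi\max(\varepsilon,0)\,\mathbb E|b|^2-C(\kappa^2h^2+\xi^2)\tag{20}$$
for every member.

Now suppose that the member meets $B_\ell(x_0)$, with $\varepsilon>0$ and $l\le h$. Then $\chi=1$ along it and $|\Delta\psi|\le h$. In case (I), $\vartheta\ge c$. In case (II),
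$$\mathbb E|b|^2=\frac{h^2}{l^2}\Bigl(1-n(x)\cdot n(x')\cos\frac{\Delta\psi}h\Bigr)\ge\frac{(\Delta\psi)^2}{3l^2}\ge c .$$
Since $\varepsilon=1-\vartheta$, the first two terms on the right of (20) sum to at least $c\kappa\xi$ in both cases. Multiply (20) by $\alpha_i$ and sum over all members. By (13),
$$\delta\ge c\kappa\xi\,V((0,h])-C(\kappa^2h^2+\xi^2),$$
which is (15). □

### 4.3 Sharpness and selection of a length scale

Let $q_i$ be the elastic member forces in the nominal geometry, so that $\pi_0=\sum q_i^2l_i/a_i$. Equilibrium gives $\sum q_il_i\varepsilon_i=M$. Therefore
$$\sum_i\alpha_i\Bigl(\frac{q_i}{a_i}-M\varepsilon_i\Bigr)^2\le\pi_0-M^2\le\pi_r-M^2.\tag{21}$$

**Theorem 2** *Under Assumption 1, for all sufficiently small $r$,*
$$M^2+cr^{2/3}\le w(r)\le M^2+Cr^{2/3}.$$

*Proof* The upper bound is Theorem 1. For the lower bound, it suffices to consider trusses with $\pi_r\le M^2+r^{2/3}$. Their nominal forces satisfy $|\mu|\le\sqrt{\pi_0}\le M+c_0$.

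Let $V_\pm$ denote the function $V$ for $K_\pm$. For either sign $\sigma$,
$$\max(\sigma q_i,0)\le Ma_i\mathbf 1_{\{\sigma\varepsilon_i>0\}}+a_i\,|q_i/a_i-M\varepsilon_i| .$$
Assumption 1 and (21) now imply, for small $r$,
$$V_+((0,\infty))+V_-((0,\infty))\ge c_0/(2M).\tag{22}$$
Apply Lemma 5 with $h=r^{1/3}$ and $\xi=r^{2/3}$. This gives
$$\frac{c_0}{2M}\le C\Bigl(\frac\delta{\kappa r^{2/3}}+\kappa+\frac{r^{2/3}}\kappa\Bigr).$$
Fix $\kappa$ small and then take $r$ small. We obtain $\delta\ge cr^{2/3}$, and $\pi_r-M^2\ge M^2\delta$. □

**Theorem 3** *Let $K$ be a compact set of $\sigma$-curved points, and let $r$ be sufficiently small. Suppose that a truss of unit volume has $\pi_r\le M^2+\Lambda r^{2/3}$, where $\Lambda\ge1$. For $1\le T\le r^{-1/3}$, the members with*
$$\sigma q_i>0\quad\text{and}\quad l_i\notin[\,r^{1/3}/T,\ Tr^{1/3}\,]$$
*occupy volume at most $C\Lambda/T$ inside $K$.*

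*Proof* If $q_i\varepsilon_i\le0$, then $\vartheta_i\ge1/2$ or $|q_i/a_i-M\varepsilon_i|\ge M/2$. By (21) and $\sum\alpha_i\vartheta_i\le\delta$, such members have total volume at most $C\Lambda r^{2/3}$.

The remaining members in question are counted by $V$. Inequality (14) with $h=Tr^{1/3}$ bounds the volume of the long ones by $C\Lambda/T^2$. Inequality (15), with $h=r^{1/3}/T$ and fixed $\kappa$, bounds the volume of the short ones by $C(\Lambda/T+T^{-3}+Tr^{2/3})$. Each of these bounds is at most $C\Lambda/T$. □

Under Assumption 1, the curved families retain a fixed positive volume, by the argument for (22). Thus a larger tolerance forces a coarser design. This is a rigorous counterpart, in terms of member lengths, of the coarsening observed numerically by Hashimoto and Kanno (2015).

The same estimates apply to the joint-cost problem of Parkes (1975),
$$M(s)=\inf\sum_i|q_i|(l_i+s),$$
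where the infimum is again over all trusses and equilibria.

**Corollary 1** *For every $(P,S,f)$ and all small $s>0$, we have $M(s)\le M+Cs^{2/3}$. Under Assumption 1, also $M(s)\ge M+cs^{2/3}$.*

*Proof* Use the weights of Theorem 1 with $r=s$. By duality, (4) at $\zeta=0$ provides an equilibrium with $|q_i|\le\gamma_il_i$. Its cost is at most $N\le M+Cs^{2/3}$.

Conversely, any equilibrium, with signs $\sigma_i$, satisfies
$$\sum_i|q_i|(l_i+s)-M=\sum_i|q_i|\bigl(l_i(1-\sigma_i\varepsilon_i)+s\bigr).$$
Cover $K_\pm$ by finitely many of the balls used in Lemma 5. For a member of the appropriate sign, (17) bounds the bracket below by $cL_i^3+s\ge cs^{2/3}L_i$. If $|\mu|\le M+c_0$, Assumption 1 completes the proof. If $|\mu|>M+c_0$, the claim is immediate. □

Under Assumption 1, therefore, a joint cost $s=r$ predicts the correct order of the loss due to nodal errors.

## 5 Example: Michell's beam

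This section verifies Assumption 1 in every dimension. First let $d=2$ and $S=\{(\pm1,0)\}$, and apply the force $(0,-1)$ at the origin. The optimal layout is classical (Michell 1904).

The diagonals $|x_1|=|x_2|$ divide the plane into an upper fan, a lower fan and two side sectors. Using polar coordinates $(\varrho,\varphi)$, define
$$u^\circ=\begin{cases}\varrho\,\mathbf e_\varrho-2\varrho(\varphi-\pi/2)\,\mathbf e_\varphi,&\pi/4\le\varphi\le3\pi/4,\\ -\varrho\,\mathbf e_\varrho+2\varrho(\varphi+\pi/2)\,\mathbf e_\varphi,&-3\pi/4\le\varphi\le-\pi/4,\\ \bigl((1-\pi/2)x_2,\ (1+\pi/2)x_1\bigr),&|\varphi|\le\pi/4.\end{cases}$$
In the left sector, define $u^\circ$ by mirror symmetry. This field is Lipschitz and has principal strains $\pm1$. The field $u^*=u^\circ-(0,1+\pi/2)$ vanishes on $S$, and $f\cdot u^*=1+\pi/2$.

Take the arc of radius $1/\sqrt2$ in the upper fan, and join it to the supports by its end tangents. Let these carry compression $1/\sqrt2$, and suspend the load from the arc by radial ties. The tangents, arc and ties cost $1$, $\pi/4$ and $\pi/4$, respectively. Circumscribed polygons give finite trusses whose costs approach this sum. Hence $M=1+\pi/2$ and $u^*$ is optimal. The interior points of the upper fan are $(-1)$-curved, and those of the lower fan are $(+1)$-curved.

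To show that the curved members cannot be avoided, we construct a test field. Let $\phi$ be smooth and supported in $(1/2,1)$, with $\phi(1/\sqrt2)=1$. Put $\mathbf e_\pm=(1,\pm1)/\sqrt2$. In the right sector set
$$v=\phi(x\cdot\mathbf e_-)\,\mathbf e_+-\phi(x\cdot\mathbf e_+)\,\mathbf e_- ,$$
and use its mirror image in the left sector. In each fan set $v=\phi(\varrho)\iota(\varphi)\mathbf e_\varphi$, where $\iota$ is smooth and equals $1$ near the right edge and $-1$ near the left edge. The field $v$ is bounded and Lipschitz. The field $\tilde v=v-(0,\sqrt2)$ vanishes on $S$, and $f\cdot\tilde v=\sqrt2$.

The normal strain of $\tilde v$ vanishes along the diagonal directions in the sectors and along the radii in the fans. Its hoop strain $\phi\iota'/\varrho$ is supported in a compact subset $K_-$ of the open upper fan and a compact subset $K_+$ of the open lower fan. Outside $K_\sigma$, we therefore have
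$$|\tau\cdot e(\tilde v)\tau|\le C\bigl(1-\sigma\,\tau\cdot e(u^*)\tau\bigr)^{1/2}.$$
For members lying on a diagonal, these strains are read as derivatives along the member. Virtual work and the Cauchy–Schwarz inequality give
$$\sqrt2\le C\,\mu(y\in K_\sigma)+C\sqrt{|\mu|\,(|\mu|-M)},$$
where $\sigma$ in the first term is the sign of the member force. This proves Assumption 1.

For $d>2$, keep the load, and add the translates of both supports by each of the $d-2$ new unit vectors. Extend $u^*$ and $\tilde v$ independently of the new coordinates, with zero new components. Then multiply $\tilde v$ by a compactly supported cutoff in the new coordinates, equal to one at zero. The additional strains are bounded shears involving the new directions, so the same argument applies. In every dimension $d\ge2$, Theorem 2 gives
$$cr^{2/3}\le w(r)-(1+\pi/2)^2\le Cr^{2/3}.$$
Thus the exponent in Theorem 1 cannot be improved.

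## 6 Conclusions

For finitely many point loads and pin supports, and a layout that is free in the whole space, a nodal tolerance $r$ increases the optimal compliance by an amount between orders $r$ and $r^{2/3}$. The first order occurs when a finite truss is nominally optimal. The second occurs under Assumption 1. In that case, robustness alone selects the length $r^{1/3}$ for the curved members, without any constraint on complexity.

Several questions remain. We have not identified a leading constant, nor the exact order for loads covered by neither case. The upper bound does not treat restricted design domains, and the model does not include buckling. It also remains to determine whether the SDP of Hashimoto and Kanno (2015), which is subject to our lower bound, attains the order $r^{2/3}$ on suitable ground structures.

## Appendix Technical lemmas

The first lemma is a quantitative form of the rigidity of a simplex. The points $z_j$ are those of Section 3.2.

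**Lemma 6** *Let $u$ and $p$ be vector fields on $\{|z|\le3\}$ with $|p-\mathrm{id}|\le c$, where $c>0$ is sufficiently small, depending only on $d$. Put $g(z,z')=\Delta u\cdot\Delta p$. There is a rigid motion $R$ such that, for all $|z|\le1$,*
$$|u(z)-R(p(z))|\le C\Bigl(\sum_j|g(z,z_j)|+\sum_{j<k}|g(z_j,z_k)|\Bigr).$$

*Proof* The points $p_j=p(z_j)$ form a uniformly nondegenerate simplex. Define the matrix $B$ by $B(p_j-p_0)=u(z_j)-u(z_0)$. Its quadratic form takes the value $g(z_j,z_k)$ at $p_j-p_k$. Polarization gives $|B+B^\top|\le C\Sigma$, where $\Sigma=\sum_{j<k}|g(z_j,z_k)|$.

Put $R(x)=u(z_0)+\frac12(B-B^\top)(x-p_0)$ and $\tilde u=u-R\circ p$. Then $|\tilde u(z_j)|\le C\Sigma$, and
$$\tilde u(z)\cdot(p(z)-p_j)=g(z,z_j)+\tilde u(z_j)\cdot(p(z)-p_j).$$
Subtracting the equation with $j=0$ from the others bounds $\tilde u(z)\cdot(p_j-p_0)$ for every $j$. These vectors form a uniformly nondegenerate basis, which proves the claim. □

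The second lemma represents a smooth fan of stress exactly by straight members. The density $\rho$ is that of Section 3.2.

**Lemma 7** *Let $|\tau|=1$ and $|b|\le1/2$. There is a nonnegative measure $\omega$ on pairs of points in the unit ball, whose marginals have densities bounded by a constant depending only on $d$, such that*
$$\int\rho(z)\,(\tau+bz)\cdot\nabla U(z)(\tau+bz)\,dz=\int\Delta U\cdot\Delta z\,d\omega\tag{23}$$
*for every $C^1$ vector field $U$. In particular, $\int|\Delta z|^2d\omega\le1+b^2$.*

*Proof* Use the coordinates $z=y+s(\tau+by)$, where $y\perp\tau$ and $|s|\le1$. On the unit ball we have $|y|\le2$. Moreover,
$$\tau+bz=(1+bs)(\tau+by),\qquad dz=(1+bs)^{d-1}ds\,dy .$$
Put $G_y(s)=(1+bs)^{d+1}\rho(z)$ and $\Phi_y(s)=(\tau+by)\cdot U(z)$. The left side of (23) equals
$$\iint G_y\Phi_y'\,ds\,dy=-\iint G_y'\Phi_y\,ds\,dy .$$

Each nonzero $G=G_y$ is smooth, compactly supported and log-concave, and $|G''|\le C$. It therefore increases up to a point $s_0$ and decreases afterwards. For $s<s_0<s'$ define
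$$d\omega=\frac{G'(s)\,|G'(s')|}{G(s_0)\,(s'-s)}\,ds\,ds'\,dy .$$
The integral of $|G'|$ on each side of $s_0$ is $G(s_0)$. Also, $\Delta U\cdot\Delta z=(s'-s)(\Phi_y(s')-\Phi_y(s))$. These two facts give (23).

Since $G'(s_0)=0$, we have $G'(s)\le C(s_0-s)\le C(s'-s)$. Integration in $s'$ now shows that the first marginal has bounded density. The second marginal is treated in the same way, and the Jacobian is bounded above and below. Finally, $U(z)=z$ in (23) gives
$$\int|\Delta z|^2d\omega=1+b^2\int\rho\,|z|^2dz\le1+b^2 .\qquad\square$$

## References

Allard WK (1972) On the first variation of a varifold. Ann Math 95:417–491

Andreakis D, Iurlano F, Rindler F (2026) Shape optimization of light structures with general Hooke's laws. arXiv:2609.08732

Babadjian J-F, Iurlano F, Rindler F (2023) Shape optimization of light structures and the vanishing mass conjecture. Duke Math J 172:43–103

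Ben-Tal A, Nemirovski A (1997) Robust truss topology design via semidefinite programming. SIAM J Optim 7:991–1016

Bouchitté G, Gangbo W, Seppecher P (2008) Michell trusses and lines of principal action. Math Models Methods Appl Sci 18:1571–1603

Guest JK, Igusa T (2008) Structural optimization under uncertain loads and nodal locations. Comput Methods Appl Mech Eng 198:116–124

Hashimoto D, Kanno Y (2015) A semidefinite programming approach to robust truss topology optimization under uncertainty in locations of nodes. Struct Multidiscip Optim 51:439–461

He L, Gilbert M (2015) Rationalization of trusses generated via layout optimization. Struct Multidiscip Optim 52:677–694

Jalalpour M, Igusa T, Guest JK (2011) Optimal design of trusses with geometric imperfections: accounting for global instability. Int J Solids Struct 48:3011–3019

Michell AGM (1904) The limits of economy of material in frame-structures. Philos Mag 8:589–597

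Olbermann H (2017) Michell trusses in two dimensions as a Γ-limit of optimal design problems in linear elasticity. arXiv:1703.05989

Parkes EW (1975) Joints in optimum frameworks. Int J Solids Struct 11:1017–1022

Prager W (1974) A note on discretized Michell structures. Comput Methods Appl Mech Eng 3:349–355

Rozvany GIN, Mróz Z (1975) Optimal design taking cost of joints into account. J Eng Mech Div (ASCE) 101:917–921

Tyas A, Gilbert M, Pritchard T (2006) Practical plastic layout optimization of trusses incorporating stability considerations. Comput Struct 84:115–126
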